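# Limits of Symmetry Reduction in LDP: From One User to Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a permutation-invariant Bayesian decision problem with one user and $m$ input symbols, an optimal channel under $\epsilon$-local differential privacy (LDP) can be found among $m-1$ subset selection mechanisms. Nam, Park and Lee proved this and asked what survives with several users. We show that the reduction is almost entirely lost. Fix $\epsilon>0$ and a number $n\ge2$ of non-interacting users with i.i.d. data. The shortest list of channels that contains an optimal choice for every permutation-invariant Bayesian problem has size $2^{(1-o(1))m^2}$. This is the exponent obtained by listing all vertices of the maximal LDP polytope, without using symmetry. For losses in $[0,1]$, the lower bound persists under an additive error of $m^{-2n-O(1)}$. We also construct invariant two-user problems whose optimal risks decide the existence of Hadamard matrices and projective planes. Finally, for minimax risk and $m\ge3$, no finite list is exactly optimal even with one user.

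## I. Introduction

Under local differential privacy (LDP), each user passes a data point through a noisy channel before releasing it. The optimal privacy–utility trade-off (PUT) is the smallest risk that such channels permit. Computing it is an optimization over an infinite class, so a short list of channels known to contain an optimum is valuable.

Nam, Park and Lee [1] obtain such lists from general properties of the risk. For Bayesian risk, it suffices to examine the vertices of one polytope. On $m$ symbols there are $2^{(1-o(1))m^2}$ of them. If the problem is invariant under permutations of the symbols, the list shrinks to the $m-1$ subset selection (SS) mechanisms.

These results concern one user. The first future direction in [1] asks when the properties behind them are preserved with several users, and points out that SS is optimal in some asymptotic distributed tasks. We determine, to first order in the exponent, how long the list must be for any fixed number $n\ge2$ of users.

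### A. Related Work

Staircase channels were introduced in [2], and the Blackwell-maximal LDP channels were characterized in [3] and [1]. For one user, an optimal channel for two hypotheses can be computed efficiently [4]. Ravi [5] gives algorithms and NP-hardness results for more hypotheses, and uses the symmetry reduction to solve symmetric instances. Zhang [6] determines the loss from using one channel for all single-user tasks. His extremal tasks each reward one staircase pattern, as does the single-user case of our Proposition 2.

With several users, SS is asymptotically optimal for distribution estimation [7]. It is also known that coordination can matter. Identically distributed sensors may need different quantizers [8], and shared randomness helps in private identity testing [9]. Decentralized detection with general joint distributions is NP-hard [10]. These works do not count the channels that invariant problems require, and we know of no earlier superpolynomial lower bound on that number.

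Block designs appear in LDP as estimators that match the risk of SS with fewer outputs [11], [12]. In our setting they are forced by the risk alone, and they strictly outperform SS.

The vertices of the LDP polytope correspond to Shapley's minimal balanced collections [13]. Bludov and Zuev [14] showed that there are $(1+o(1))2^{m^2-m+1}/m!$ of these. Our construction borrows the coin-weighing families of Erdős and Rényi [15], and the determinant exchange argument used for barycentric spanners [16].

### B. Our Contributions

1) Proposition 2 shows that, on maximal channels, every symmetric function of the reported subsets is realized by an invariant Bayesian problem with i.i.d. data, up to an affine change of the risk.

2) Our main result, Theorem 3, shows that for fixed $n\ge2$ and $\epsilon>0$, invariant Bayesian problems require $2^{m^2-O(m^2/\log m)}$ candidate channels. A list of $2^{m^2}$ always suffices. In the hard problems, it is optimal for all users to apply the same channel. With $n\ge2m$ users, every vertex is needed up to relabeling.

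3) Proposition 8 shows that no finite list suffices for single-user minimax risk when $m\ge3$. Thus concavity cannot be removed from [1, Cor. 12].

4) For two users and square $m$, we solve the noiseless case of the testing example in [1], and show that SS is strictly suboptimal for every $\epsilon>0$. We also encode symmetric designs and the clique problem in succinctly described invariant two-user problems.

The problems in Theorem 3 are built for the purpose and have exponentially many actions. The theorem limits what symmetry alone can imply. It does not address a fixed problem as $n\to\infty$.

### C. Organization of the Paper

Section II sets up the model, Section III gives the main results, and Section IV gives the applications. Section V lists open questions. The remaining proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Let $\mathcal X=[m]$ and $t=e^\epsilon>1$. Let $\mathcal B$ be the set of non-empty proper subsets of $\mathcal X$. For $v\in\mathbb R^{\mathcal X}$, write $\bar v$ for the average of its entries. The standard basis vectors are $e_x$. A permutation $g$ of $\mathcal X$, called a *relabeling*, acts naturally on subsets, on weights indexed by subsets, and on channel inputs.

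The *type* of a pair of subsets is
$$\tau(y,y')=(|y|,\,|y'|,\,|y\cap y'|).$$

### B. Maximal LDP Channels

A channel is a column-stochastic matrix with finitely many rows. It is $\epsilon$-LDP if every row $v$ satisfies $v_{x'}\le tv_x$ for all $x,x'$. For $y\in\mathcal B$, let $s_y$ be the vector equal to $t$ on $y$ and to $1$ elsewhere. Define
$$\mathcal S=\Big\{c\in\mathbb R_+^{\mathcal B}:\ \sum_y c_ys_y=\mathbf 1\Big\},$$
and let $Q^c$ be the channel with rows $c_ys_y$.

**Proposition 1** ([1, Thm. 5 and Prop. 8]; see also [3]). *Every $\epsilon$-LDP channel is a post-processing of some $Q^c$ with $c\in\mathcal S$. The map $c\mapsto Q^c$ is a bijection from $\mathcal S$ to the Blackwell equivalence classes of maximal $\epsilon$-LDP channels.*

Given a measure on $\mathcal B$, the *coverage* of $x$ is the mass of the sets containing $x$. A probability distribution $\mu$ on $\mathcal B$ is *balanced* if all points have the same coverage $\alpha$. In that case $\alpha=\mathbb E_\mu|y|/m\ge1/m$.

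As also observed in [5], [6], the elements of $\mathcal S$ are exactly the vectors
$$c=\frac{\mu}{1+(t-1)\alpha},\qquad \mu\text{ balanced}.\tag{1}$$
We write $\mu_c=c/\|c\|_1$, and note that $1/t\le\|c\|_1\le1$. The SS mechanism of size $r$ has $\mu_c$ uniform on the $r$-subsets. The permutation-invariant points of $\mathcal S$ are the mixtures of SS mechanisms.

### C. Distributed Decision-Making

An *$n$-user problem* consists of finite sets $\Theta$ and $\mathcal A$, a prior $\lambda$ on $\Theta$, distributions $P_\theta$ on $\mathcal X$, and a loss $l:\Theta\times\mathcal A\to[0,1]$. Given $\theta$, the users hold independent samples from $P_\theta$ and independently apply $\epsilon$-LDP channels $Q_1,\dots,Q_n$. The optimal Bayesian risk is
$$R^*(Q_1,\dots,Q_n)=\sum_{y_1,\dots,y_n}\min_{a\in\mathcal A}\sum_\theta\lambda_\theta\, l(\theta,a)\prod_{i=1}^n\langle (Q_i)_{y_i,*},P_\theta\rangle.\tag{2}$$
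Its infimum over the channels is denoted by $\mathrm{PUT}$. The problem is *symmetric* if the permutation group of $\mathcal X$ acts on $\Theta$ and $\mathcal A$ so that $\lambda_{g\theta}=\lambda_\theta$, $P_{g\theta}(gx)=P_\theta(x)$ and $l(g\theta,ga)=l(\theta,a)$.

**Definition 1.** A set $\mathcal D$ of $\epsilon$-LDP channels is an *$(n,\eta)$-sufficient list* if every symmetric $n$-user problem admits $Q_1,\dots,Q_n\in\mathcal D$ and relabelings $g_1,\dots,g_n$ with
$$R^*(g_1Q_1,\dots,g_nQ_n)\le\mathrm{PUT}+\eta.$$
The least size of such a list is $\Lambda_n(\eta)$, where the dependence on $m$ and $\epsilon$ is suppressed.

By [1, Cor. 12], $\Lambda_1(0)\le m-1$. For any $n$, the risk (2) of $(Q^{c_1},\dots,Q^{c_n})$ is multilinear in $(c_1,\dots,c_n)$. By Proposition 1, the PUT is therefore attained at a tuple of vertices of $\mathcal S$. A vertex has at most $m$ non-zero entries and is determined by its support. Hence
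$$\Lambda_n(0)\le2^{m^2}.\tag{3}$$
This bound makes no use of symmetry.

## III. Main Results

### A. Functional Form of Distributed Risks

**Proposition 2.** *Let $f:\mathcal B^n\to[-1,1]$ be invariant under reordering its arguments and under a common relabeling. There is a symmetric $n$-user problem such that, for all $c_1,\dots,c_n\in\mathcal S$,*
$$R^*(Q^{c_1},\dots,Q^{c_n})=\frac12+\delta\Big(\prod_i\|c_i\|_1\Big)\,\mathbb E f(y_1,\dots,y_n),\tag{4}$$
*where the $y_i\sim\mu_{c_i}$ are independent. Here $\delta=\delta_0m^{-2n}$, and $\delta_0>0$ depends only on $n$ and $\epsilon$.*

The proof is in Appendix A. The action is a guess of the reported subsets, and the loss makes the truthful guess optimal.

*Remark 1 (many users).* If $n\ge2m$, every vertex $c$ is needed up to relabeling. Let $\mathcal L$ be its support. Call a tuple *admissible* if its entries lie in one copy $g\mathcal L$, and *complete* if, in addition, each member of that copy occurs at least twice. Take
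$$f=\mathbf 1(\text{not admissible})-\rho\,\mathbf 1(\text{complete}).$$
There are finitely many vertex tuples. So for small $\rho>0$, an optimal one produces only admissible outcomes, and at least one complete outcome. Changing one entry of a complete outcome leaves all of $g\mathcal L$ present, so the new entry must lie in $g\mathcal L$. Every user therefore uses $gc$. By multilinearity, there are no other optimal tuples in $\mathcal S^n$.

This argument needs the decision maker to see the whole support at once. With two users, a symmetric problem sees only the three numbers $\tau(y,y')$. We show next that these suffice to recover the full exponent.

### B. The Size of a Sufficient List

**Theorem 3.** *There is an absolute constant $C$ such that, for fixed $n\ge2$ and $\epsilon>0$ and all sufficiently large $m$,*
$$2^{m^2-O(m^2/\log m)}\ \le\ \Lambda_n(m^{-2n-C})\ \le\ \Lambda_n(0)\ \le\ 2^{m^2}.$$
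*Moreover, there are $2^{m^2-O(m^2/\log m)}$ vertices $c^*$ of $\mathcal S$, no two related by a relabeling, with the following property. For each, some symmetric $n$-user problem has exactly the tuples $(gc^*,\dots,gc^*)$ as its optimal points in $\mathcal S^n$.*

*Remark 2.* A polynomially small tolerance is necessary for a bound of this size. For fixed $n$ and $\epsilon$, and $0<\eta\le1/2$, Appendix D shows that $\log\Lambda_n(\eta)=O(m\eta^{-2}\log(m/\eta))$.

The theorem rests on a large supply of balanced distributions that can be recognized from types. Given $\mu^*$, call a type *forbidden* if it is not the type of any pair of sets, equal or distinct, in the support of $\mu^*$. Define
$$d(\mu,\mu')=\min_g\big(\|\mu-g\mu^*\|_1+\|\mu'-g\mu^*\|_1\big).$$

**Proposition 4.** *There is an absolute constant $\kappa$ such that, for large $m$, there are $2^{m^2-O(m^2/\log m)}$ balanced distributions $\mu^*$ with pairwise non-isomorphic supports and the following properties.*

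1. *Every non-zero mass of $\mu^*$ is at least $m^{-\kappa}$.*
2. *The support contains a set $A$, the only one of its size, for which the following holds. Let $\mu,\mu'$ be balanced, and let $y\sim\mu$ and $y'\sim\mu'$ be independent. If $\Pr[y=y',\,|y|=|A|]\ge\mu^*(A)^2/2$, then*
$$d(\mu,\mu')\le m^\kappa\Pr[\tau(y,y')\text{ is forbidden}].$$

The idea is to use the size of a set as its name. The presence of $A$ forces two partitions, and the partitions force $O(m/\log m)$ further sets, called probes. Intersections with the probes then identify each of $m-o(m)$ nearly arbitrary data sets. We give the construction, prove Proposition 4, and then deduce Theorem 3.

#### 1) Construction of the distributions

**Lemma 5** (Erdős–Rényi [15]). *A set of $b\ge2$ points has a family of $O(b/\log b)$ subsets $S$ such that every subset $F$ is determined by the numbers $|F\cap S|$.*

We call these subsets *weighings*. We may take them to be proper, by splitting the full set in two if it occurs.

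**Lemma 6.** *For large even $N$, there are $2^{N^2-O(N^2/\log N)}$ invertible matrices $Z\in\{0,1\}^{N\times N}$ such that every column sums to $N/2$ and every entry of $Z^{-1}$ has absolute value at most $2N$.*

Lemma 6 is proved in Appendix B.

*Parameters.* Let $\beta$ be a sufficiently large absolute constant.

- Let $k$ be the least odd integer with $k^2\ge\beta m/\log m$, and put $D=10k^2$.
- Let $b$ be the largest even integer with $b^2\le m-40k^2$.
- Let $L$ be the least odd integer with $L\ge2\sqrt b$, and put $N=b(b-2L)$.

For large $m$, the number $N$ is even, and
$$N=m-O(m/\log m),\qquad 2k<b,\qquad (L+1)b=o(k^2).$$
Fix a matrix $Z$ from Lemma 6.

*The alphabet.* Split $\mathcal X=I_1\sqcup I_2\sqcup H\sqcup V\sqcup K$ as follows, and put $U=V\cup K$.

- $I_1=\{p_0,\dots,p_{k-1}\}$ and $I_2=\{q_0,\dots,q_{k-1}\}$.
- $H$ is a disjoint union of *cells* $H_{ij}$, $0\le i,j<k$. We set $|H_{00}|=D$. For $i,j\ge1$, we set $|H_{i0}|=2i$, $|H_{0j}|=2j+1$ and $|H_{ij}|=1$. Write $H_{i*}=\bigcup_jH_{ij}$ and $H_{*j}=\bigcup_iH_{ij}$.
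- $V$ is a $b\times b$ grid. Its first $L$ rows form $W$, the next $L$ rows form $W'$, and the other $N$ points form $V_0$.
- $K$ consists of the remaining points, in a fixed order. Since $|H|\le13k^2$, we have $|K|\ge2D$.

*Data sets.* View the rows of $Z$ as sets $Z_1,\dots,Z_N\subseteq V_0$. We extend them to sets $F_i\subseteq V$ such that:

- (F1) every point of $V$ lies in exactly $N/2$ of the $F_i$;
- (F2) each $|F_i\cap W|$ is a multiple of $b$, and the pairs $(|F_i|,|F_i\cap W|)$ are distinct;
- (F3) $|F_i|\notin\{k^2-1,\ |K|\}$.

To do so, take $i=1,3,5,\dots$ in turn. Let $J$ consist of the first $u$ rows of $W$ and the first $v$ points of $W'$, and put
$$F_i=Z_i\cup J,\qquad F_{i+1}=Z_{i+1}\cup\big((W\cup W')\setminus J\big).$$
This ensures (F1). For each of the two new sets, the pair in (F2) is an injective function of $(u,v)$. Their two pairs differ because $L$ is odd. Earlier pairs exclude at most $2N$ choices of $(u,v)$, and (F3) excludes at most $4(L+1)$. There are $(L+1)(Lb+1)>4b^2$ choices, so a valid one exists.

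*Test sets.* The *test sets* are the rows of $V$, the columns of $V$, the set $W$, and the sets $W\triangle S$, where $S$ runs over the weighings of each row. Their sizes lie in $[b,(L+1)b]$, and there are $O(m/\log m)$ of them. For large $\beta$, we can repeat some of them to obtain a list of exactly $(k^2-1)/4$.

Each listed $X$ receives an initial segment $K_X$ of $K$, whose length is chosen below. It yields the four sets
$$K_X,\qquad K_X\cup X,\qquad U\setminus K_X,\qquad U\setminus(K_X\cup X).$$
Add a different cell, other than $H_{00}$, to each of these $k^2-1$ sets. The resulting sets are the *probes*.

*Blocks and weights.* Put $\omega=3(k^2-1)/2+1$. The support of $\mu^*$ consists of the following *blocks*.

| Block | Unnormalized weight |
|---|---|
| data blocks $E_i=H_{00}\cup F_i$, $1\le i\le N$ | $2/N$ |
| $E_0=H_{00}\cup K$ | $1$ |
| each probe | $3$ |
| $C_j=(I_2\setminus\{q_j\})\cup H_{*j}$, $0\le j<k$ | $w_C=\omega-3$ |
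| $B_i=(I_1\setminus\{p_i\})\cup H_{i*}$, $1\le i<k$ | $w_B=(k-1)w_C-\omega$ |
| $B_0=(I_1\setminus\{p_0\})\cup H_{0*}\cup U$ | $w_B$ |
| $A=\mathcal X\setminus I_1$ | $w_A=(k-2)w_B-\omega$ |

The coverages on $I_1$, $I_2$, $H$ and $U$ are, respectively,
$$(k-1)w_B,\qquad w_A+(k-1)w_C,\qquad w_A+w_B+w_C+3,\qquad w_A+w_B+\omega.\tag{5}$$
These four numbers are equal. The weights are positive and sum to $O(k^4)$. Normalizing gives a balanced $\mu^*$ whose non-zero masses are at least $m^{-3}$ for large $m$.

*Sizes.* We now arrange that **every non-data block is the only block of its size**.

The data sizes lie in $[D,D+b^2]$. For $i,j\ge1$, the sizes $|B_i|=2k+2i-2$ and $|C_j|=2k+2j-1$ are distinct and less than $D$. Moreover,
$$|C_0|=D+k^2-1\ <\ |E_0|=D+|K|\ <\ D+|U|\ <\ |B_0|\ <\ |A|.$$
By (F3), neither $|C_0|$ nor $|E_0|$ is a data size.

It remains to choose the lengths $|K_X|\in[1,5k^2]$, which we do one at a time. For any length, the first two probes of $X$ have size less than $D$, and the other two have size greater than $D+b^2$. Within each pair the sizes differ, because $|X|>2k$ and the cells used have fewer than $2k$ points. Each of the four sizes is an injective function of $|K_X|$ and must avoid at most $(k+1)^2$ earlier non-data sizes. Since $4(k+1)^2<5k^2$, a valid length exists.

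#### 2) Recognizing the distributions from types

*Proof of Proposition 4.* The support determines the set of rows of $Z$. So at most $m!\,N!$ matrices give the same support up to relabeling, and Lemma 6 yields the stated count. Property 1 was shown above. We prove property 2.

Let $\xi$ be the probability of a forbidden type. Call a quantity *small* if its absolute value is at most $m^{O(1)}\xi$, and *large* if it is at least $m^{-O(1)}$. Write $\approx$ for equality up to a small quantity. The argument has six steps, so all these exponents are absolute constants that do not depend on $\kappa$. Since $d\le4$, we may assume $\xi\le4m^{-\kappa}$. Once $\kappa$ is large enough, every small quantity below is less than half of every large one.

Say that a non-data block $z$ is *located* at a set $\tilde z$ if $|\tilde z|=|z|$ and $\tilde z$ has large mass under both $\mu$ and $\mu'$. We use two facts.

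(a) *If the sets of size $|z|$ have large mass under both distributions, then $z$ is located.* Two different sets of this size have a forbidden type, so $\sum_{|y|=|z|}\mu(y)\mu'(y)$ is large. This sum is at most $2\max_{|y|=|z|}\min\{\mu(y),\mu'(y)\}$.

(b) *If $z$ is located at $\tilde z$, then the sets having a forbidden type with $\tilde z$ have small mass under both distributions.* Their mass is at most $\xi/\min\{\mu(\tilde z),\mu'(\tilde z)\}$.

Whenever a block is located, we discard the sets in (b) from both measures. At most $m$ blocks are located, so the coverages of any two points remain equal up to a small error. Located sets have large mass and are never discarded.

Consequently, for each surviving set $y$ and each located $z$, some block $y^*$ of size $|y|$ satisfies $|y\cap\tilde z|=|y^*\cap z|$. The block $y^*$ is determined by $|y|$ unless $|y|$ is a data size. In particular, located sets have the correct pairwise intersections, and $\tilde z$ is the only survivor of its size.

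Statements about $\mu$ below also hold for $\mu'$. Every relabeling is applied to both.

**Step 1: locating $A$ and the $B_i$.** By the hypothesis and (a), $A$ is located. Relabel so that $\tilde A=A$. A survivor now meets $I_1$ only if it has the size of some $B_i$, and then it omits exactly one point of $I_1$.

Let $\sigma_x$ be the mass of these survivors that omit $x\in I_1$. The coverage of $x$ is $\sum_{x'}\sigma_{x'}-\sigma_x\approx\alpha$, where $\alpha\ge1/m$. Hence each $\sigma_x\approx\alpha/(k-1)$ is large.

Fix $x$. Among these sets omitting $x$, some size $|B_i|$ has large $\mu$-mass and some size $|B_{i'}|$ has large $\mu'$-mass. Two such sets share at least $k-1$ points, whereas $|B_i\cap B_{i'}|=k-2$ for $i\ne i'$. Since $\xi$ is small, $i=i'$. So $B_i$ is located, at a set omitting $x$. Different points $x$ give different indices $i$, and therefore all the $B_i$ are located.

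The sets $\tilde B_i\setminus I_1$ have the correct sizes. They are disjoint, because the $k-2$ common points of any two $\tilde B_i$ lie in $I_1$. Relabel, preserving $A$, so that $\tilde B_i=B_i$ for all $i$.

**Step 2: locating the $C_j$.** A survivor $y$ other than the $B_i$ misses $I_1$, so
$$|y\cap I_2|=|y|-\sum_i|y\cap B_i|.$$
A survivor of data size lies inside $B_0$, since every data block does. It follows that $I_2$ is met only by $A$ and by sets having the size of some $C_j$. Each of the latter omits exactly one point of $I_2$.

A point of $U$ has coverage at least $\mu(A)+\mu(B_0)$. So the sets having the size of some $C_j$ give all points of $I_2$ nearly the same large coverage. Since $|C_j\cap C_{j'}|=k-2$ for $j\ne j'$, the argument of Step 1 locates all the $C_j$, at sets omitting different points of $I_2$.

The sets $\tilde C_j\setminus I_2$ are disjoint and meet $B_i$ in $|H_{ij}|$ points. Relabel, preserving $A$ and each $B_i$, so that $\tilde C_j=C_j$ for all $j$.

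**Step 3: locating the probes.** Call a survivor *residual* if it is none of $A$, the $B_i$ and the $C_j$. A residual set lies in $H\cup U$, and all blocks of its size contain the same cell. Its intersections with the $C_j$, and with the $B_i$ for $i\ge1$, force its intersection with $H$ to be exactly that cell.

Comparing points within $I_1$, and then within $I_2$, gives $\mu(B_i)\approx\mu(B_0)$ and $\mu(C_j)\approx\mu(C_0)$. Comparing points of $H$ then shows that the residual sets containing each cell have nearly the same mass $h$.

A point of $H_{00}$ is covered by $A$, $B_0$ and $C_0$. A point of $U$ is covered only by $A$, $B_0$ and residual sets. So the total residual mass is at least $\mu(C_0)$, up to a small error, and $h$ is large. Each cell other than $H_{00}$ belongs to exactly one probe. By (a), all probes are located.

**Step 4: the shape of the probes.** The parts in $U$ of the located probes have the correct sizes and pairwise intersections. In particular, inclusions and complements within $U$ are preserved.

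Let $\tilde K_X$ be the part corresponding to $K_X$. The part corresponding to $K_X\cup X$ contains it; call the difference $\tilde X$. By bilinearity of the inner product, the sets $\tilde X$ and $\tilde K_X$ have the same sizes and pairwise intersections as the sets $X$ and $K_X$.

Thus the images of the rows are disjoint, the images of the columns are disjoint, and each row image meets each column image once. They form a $b\times b$ grid. The sets $\tilde K_X$ form a chain outside this grid. Relabel $U$ so that the rows, the columns and the $K_X$ are in their original positions.

Every other test set $X$ is full or empty on all rows but at most one. It is therefore determined by its size and its row and column counts, so $\tilde X=X$. All located probes now equal the original probes.

**Step 5: identifying the other sets.** Let $y$ be a residual set with cell $H_{00}$. It misses the cells of the probes, so its intersections with them reveal $|y\cap K_X|$ and $|y\cap X|$ for every test set $X$.

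If $|y|=|E_0|$, then $y$ misses every row of $V$, and so $y=E_0$.

Otherwise $y$ has a data size. Then $y$ misses every $K_X$, because all data blocks do. Hence, for each test set $X$, there is an index $i(X)\ge1$ with
$$|E_{i(X)}|=|y|,\qquad |y\cap X|=|F_{i(X)}\cap X|.$$
Put $i=i(W)$. For a weighing $S$, put $i'=i(W\triangle S)$. With a sign depending only on $S$,
$$|F_i\cap W|\pm|y\cap S|=|F_{i'}\cap W|\pm|F_{i'}\cap S|.$$
The first terms on the two sides are multiples of $b$, and $|S|<b$. So $|F_i\cap W|=|F_{i'}\cap W|$, and (F2) gives $i'=i$. Therefore $|y\cap S|=|F_i\cap S|$ for every weighing of every row. Lemma 5 gives $y\cap V=F_i$, and comparing sizes gives $y=E_i$.

**Step 6: the weights.** Every survivor is now a block. The probes have nearly equal masses and come in pairs that are complementary in $U$. So they cover $U$ uniformly, up to a small error.

Put $u=\mu(E_0)$. Comparing a point $x\in V_0$ with a point of $K$ gives
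$$\sum_{i=1}^N Z_{ix}\big(\mu(E_i)-2u/N\big)\approx0.$$
The bound on $Z^{-1}$ yields $\mu(E_i)\approx2u/N$ for $1\le i\le N$. Hence $h\approx3u$.

Comparing $U$ with $H$, with $I_2$ and with $I_1$, as in (5), gives in turn
$$\mu(C_j)\approx w_Cu,\qquad\mu(B_i)\approx w_Bu,\qquad\mu(A)\approx w_Au.$$
The surviving mass is $\approx1$, which determines $u$ up to a small error. So $\|\mu-\mu^*\|_1$ is small. The same holds for $\mu'$ under the same relabeling. Taking $\kappa$ large enough completes the proof. ∎

*Proof of Theorem 3.* The upper bound is (3). Fix $\mu^*$ from Proposition 4, and put $a=\mu^*(A)$ and $\rho=m^{-\kappa}/2$. Define
$$f_2(y,y')=\mathbf 1(\tau(y,y')\text{ forbidden})+\rho\big(a^2-\mathbf 1(y=y',\,|y|=|A|)\big).$$
For balanced $\mu,\mu'$, write $p=\Pr[y=y',\,|y|=|A|]$ and $d=d(\mu,\mu')$. If $p<a^2/2$, then $\mathbb Ef_2\ge\rho a^2/2\ge\rho a^2d/8$. Otherwise, Proposition 4 and the inequality $|p-a^2|\le d$ give $\mathbb Ef_2\ge(m^{-\kappa}-\rho)d=\rho d$. In both cases,
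$$\mathbb Ef_2\ge m^{-3\kappa}d/16.$$
Also, $\mathbb Ef_2=0$ when $\mu=\mu'=g\mu^*$.

Apply Proposition 2 to $f=n^{-2}\sum_{i<j}f_2(y_i,y_j)$. The resulting problem has $\mathrm{PUT}=1/2$, and
$$R^*(Q^{c_1},\dots,Q^{c_n})-\frac12\ \ge\ \frac{\delta_0\,m^{-2n-3\kappa}}{16n^2t^n}\,\max_{i<j}d(\mu_{c_i},\mu_{c_j}).\tag{6}$$
Its optimal points are therefore exactly the tuples $(gc^*,\dots,gc^*)$, where $\mu_{c^*}=\mu^*$. Some tuple of vertices is optimal, so $c^*$ is a vertex.

Let $C=4\kappa+1$, and let $\mathcal D$ be an $(n,m^{-2n-C})$-sufficient list. By Proposition 1 and data processing, we may assume that its members have the form $Q^c$. For large $m$, (6) shows that for each $\mu^*$, some member satisfies $\|\mu_c-g\mu^*\|_1<m^{-\kappa}/2$ for some $g$.

Relabelings of two different choices of $\mu^*$ have different supports, so they are at distance at least $m^{-\kappa}$. Each member of $\mathcal D$ thus serves at most one $\mu^*$, which proves the lower bound. ∎

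### C. Minimax Risk with One User

The minimax risk of a channel is the least value, over randomized decision rules, of the largest risk over $\theta$. By [1], a symmetric single-user minimax problem has an optimal mixture of SS mechanisms. We show that this simplex of candidates cannot be reduced. The tool is a linear functional that also drives Proposition 2.

**Lemma 7.** *For $z\in\mathcal B$, define*
$$\phi_z(v)=\frac m{t-1}\Big(\frac t{m-|z|}\sum_{x\notin z}v_x-\frac1{|z|}\sum_{x\in z}v_x\Big).$$
*If $v$ is a row of an $\epsilon$-LDP channel, then $\phi_z(v)\ge0$, with equality exactly when $v$ is a multiple of $s_z$. Moreover, $\phi_z(s_y)\ge1$ for $y\ne z$.*

*Proof.* The bracket is the average of $tv_x-v_{x'}$ over $x\notin z$ and $x'\in z$. This gives the first claim. The second follows from
$$\phi_z(s_y)=m\Big(\frac{t\,|y\setminus z|}{m-|z|}+\frac{|z\setminus y|}{|z|}\Big).\qquad∎$$

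**Proposition 8.** *Let $m\ge3$ and $\epsilon>0$. For each probability vector $p$ on $[m-1]$, there is a symmetric single-user problem for which the mixture of SS mechanisms with weights $p$ is minimax optimal. No $\epsilon$-LDP channel is minimax optimal for two of these problems. In particular, no countable list contains an optimum for all of them.*

The proof is in Appendix C.

## IV. Applications

### A. Privacy-Preserving Hypothesis Testing

Consider the testing problem of [1, Sec. IV-A] without background noise. The parameter is uniform on $\mathcal X$, each user observes it, and the loss is the zero-one loss. For one user, SS of size one is optimal [1].

**Proposition 9.** *For two users and $m=q^2$, where $q\ge2$ is an integer,*
$$\mathrm{PUT}=1-\Big(\frac t{t+q-1}\Big)^2.$$
*For every $\epsilon>0$, all pairs of mixtures of SS mechanisms are strictly worse. As $\epsilon\to\infty$, the ratio of their least error to the PUT tends to $(\sqrt m+1)/2$.*

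*Proof.* Let $\mu,\mu'$ have coverages $\alpha,\alpha'$, and let $p=\Pr[y\cap y'\ne\emptyset]$. The number $\max_xs_y(x)s_{y'}(x)$ equals $t^2$ if the two sets meet, and $t$ otherwise. By (1), the probability of a correct decision is
$$\frac tm\cdot\frac{1+(t-1)p}{(1+(t-1)\alpha)(1+(t-1)\alpha')}.\tag{7}$$
Put $u=\sqrt{\alpha\alpha'}\ge1/m$. Since $p\le\mathbb E|y\cap y'|=mu^2$, expression (7) is at most
$$\frac tm\cdot\frac{1+(t-1)\min\{1,mu^2\}}{(1+(t-1)u)^2}.$$
For $u<1/q$, the derivative of this bound has the sign of $mu-1$. For $u>1/q$, the derivative is negative. So the unique maximum is at $u=1/q$, with value $t^2/(t+q-1)^2$.

To attain it, arrange $\mathcal X$ as a $q\times q$ grid. Take $\mu$ uniform on the rows and $\mu'$ uniform on the columns. This is local hashing [17] with two coordinated hash functions.

Equality requires $|y\cap y'|=1$ almost surely, which is impossible if $\mu$ is permutation-invariant. By multilinearity, some best pair of mixtures is a pair of SS mechanisms. If either has size one, (7) equals $t/(t+m-1)$. If both have size at least two, (7) tends to $p/\mathbb E|y\cap y'|<1$ as $t\to\infty$. For large $t$, the least SS error is therefore $(m-1)/(t+m-1)$. The PUT is asymptotic to $2(q-1)/t$, which gives the ratio. ∎

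This example shows which property in [1] fails. The risk is invariant under a common relabeling, and it is direct-sum additive in each channel separately. But if each user independently averages an optimal channel over all relabelings, the result is a pair of SS mechanisms with larger risk. Direct-sum quasi-convexity thus fails when both channels are mixed at once.

### B. Block Designs and Computational Hardness

Let $T$ be a set of triples that is closed under exchanging the first two coordinates. Let $\Pi_T$ be the two-user problem of Proposition 2 with $f=\mathbf 1(\tau\notin T)$. By (4), its PUT is at least $1/2$. Equality holds exactly when some pair of balanced distributions produces only types in $T$.

A *symmetric $(m,r,\ell)$-design* is a family of $m$ subsets of $[m]$, each of size $r$, such that every point lies in $r$ of them and any two share $\ell$ points.

**Corollary 10.** *Let $\epsilon>0$, let $2\le r<m$, and suppose that $\ell=r(r-1)/(m-1)$ is an integer. For $T=\{(r,r,r),(r,r,\ell)\}$, the problem $\Pi_T$ has $\mathrm{PUT}=1/2$ if and only if a symmetric $(m,r,\ell)$-design exists. In that case, the optimal pairs $(\mu,\mu')$ are exactly those in which both are uniform on the same design.*

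*Proof.* A design clearly attains $1/2$. Conversely, suppose that $\mu,\mu'$ produce only types in $T$. For $y'$ in the support of $\mu'$, balance gives
$$r^2/m=\mathbb E_{y\sim\mu}|y\cap y'|=\ell+(r-\ell)\mu(y').$$
Since $r^2-\ell m=r-\ell>0$, we get $\mu(y')=1/m$. The same holds with the roles exchanged. So both distributions are uniform on the same $m$ sets, and these sets form a design. ∎

The parameters $(4j-1,2j-1,j-1)$ correspond to Hadamard matrices of order $4j$. The parameters $(q^2+q+1,q+1,1)$ correspond to projective planes of order $q$ [18]. For example, on $111$ symbols, the strict inequality $\mathrm{PUT}>1/2$ for one symmetric two-user problem is equivalent to the nonexistence of a plane of order ten, which was established by computer search [19].

**Corollary 11.** *Fix $\epsilon>0$. Given $m$ in unary and the set $T$, it is NP-hard to decide whether $\Pi_T$ has $\mathrm{PUT}=1/2$.*

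*Proof.* Take a graph on $[\nu]$ and a target clique size $r$. Put $M=r\nu$ and $m=r(M+\nu)+1$. Call the sizes $1,\dots,M$ *light*. Let the *heavy* size $M+v$ represent the vertex $v$.

Include $(s,s,s)$ in $T$ for each light or heavy size $s$. Include $(s,s',0)$ when one size is light and the other is heavy, or when both are heavy and represent adjacent vertices.

A clique of size $r$ gives a partition of $\mathcal X$ into $r$ heavy parts and one light part. The uniform distribution on this partition, used by both users, attains $1/2$.

Conversely, suppose that only types in $T$ occur. Both supports cover $\mathcal X$, and two intersecting sets, one from each support, must coincide. So the two supports are the same partition. It has at most one light part, and its heavy parts represent a clique. Since $(r-1)(M+\nu)+M<m$, there are at least $r$ heavy parts. ∎

## V. Conclusion and Future Directions

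For Bayesian risk with one user, permutation symmetry reduces the candidate list to $m-1$ channels. With any fixed number of users greater than one, it does not change the leading term in the exponent of the vertex count. An extension of the reduction in [1] to distributed problems must therefore use more than invariance and i.i.d. sampling. Two questions remain open.

- *Every vertex.* Remark 1 uses $2m$ users to make every vertex necessary. What is the least number of users that does so?
- *Accuracy.* By Remark 2, an error of $m^{-1/2+\gamma}$, for fixed $0<\gamma<1/2$, permits a list of size $2^{o(m^2)}$. Theorem 3 excludes this at a smaller inverse-polynomial error. Where does the transition occur?

## Appendix: Proofs

### A. Proof of Proposition 2

Let $\mathcal A=\mathcal B^n$. For $\mathbf z=(z_1,\dots,z_n)\in\mathcal A$, let $r_z$ be the multiplicity of $z$ in $\mathbf z$. Define the symmetric $n$-linear forms
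$$\Psi_{\mathbf z}(v_1,\dots,v_n)=\sum_{z:\,r_z\ge1}\ \sum_{\substack{I\subseteq[n]\\|I|=n-r_z+1}}\ \prod_{i\in I}\phi_z(v_i)\prod_{i\notin I}\bar v_i,$$
$$M_{\mathbf z}(v_1,\dots,v_n)=f(\mathbf z)\prod_i\frac{\bar v_i}{\bar s_{z_i}}+(1+t^n)\,\Psi_{\mathbf z}(v_1,\dots,v_n).$$

Evaluate these at $v_i=s_{y_i}$. By Lemma 7, each term of $\Psi_{\mathbf z}$ is either zero or at least one. The terms for $z$ all vanish exactly when at least $r_z$ of the $y_i$ equal $z$. So $\Psi_{\mathbf z}=0$ if $\mathbf z$ is a reordering of $\mathbf y$, and $\Psi_{\mathbf z}\ge1$ otherwise. In the first case $M_{\mathbf z}=f(\mathbf y)$. In the second, $M_{\mathbf z}\ge-t^n+(1+t^n)=1$. Hence
$$\min_{\mathbf z}M_{\mathbf z}(s_{y_1},\dots,s_{y_n})=f(\mathbf y).\tag{8}$$

Let $\Theta$ consist of the pairs $(\mathbf x,J)$ with $\mathbf x\in\mathcal X^n$ and $\emptyset\ne J\subseteq[n]$. Give it the uniform prior, and put $P_{(\mathbf x,J)}=|J|^{-1}\sum_{j\in J}e_{x_j}$. Define
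$$l\big((\mathbf x,J),\mathbf z\big)=\frac12+\delta\,|\Theta|\,\frac{(-1)^{n-|J|}|J|^n}{n!}\,M_{\mathbf z}(e_{x_1},\dots,e_{x_n}).$$
Both $|\Theta|$ and $|M_{\mathbf z}(e_{x_1},\dots,e_{x_n})|$ are $O_{n,\epsilon}(m^n)$. So a suitable $\delta_0$ keeps $l$ in $[0,1]$. The problem is symmetric under the action that relabels $\mathbf x$ and $\mathbf z$.

Inclusion–exclusion (Ryser's formula for the permanent) gives
$$\sum_{\sigma\in \mathrm{Sym}([n])}\prod_iv_i(x_{\sigma(i)})=\sum_{J\ne\emptyset}(-1)^{n-|J|}|J|^n\prod_i\langle v_i,P_{(\mathbf x,J)}\rangle.$$
Multiply by $M_{\mathbf z}(e_{x_1},\dots,e_{x_n})/n!$ and sum over $\mathbf x$. Since $M_{\mathbf z}$ is symmetric, this yields
$$\sum_\theta\lambda_\theta\big(l(\theta,\mathbf z)-\tfrac12\big)\prod_i\langle v_i,P_\theta\rangle=\delta\,M_{\mathbf z}(v_1,\dots,v_n).$$
Substituting into (2) and using (8) gives (4). ∎

### B. Proof of Lemma 6

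Let $\mathcal H$ be the set of vectors in $\{0,1\}^N$ with $N/2$ ones. Draw the columns of $Z$ independently and uniformly from $\mathcal H$. The second-moment matrix $\Sigma$ of a column has eigenvalues $N/4$ and $N/(4(N-1))$. Expanding the determinant gives
$$\mathbb E(\det Z)^2=N!\det\Sigma\ge N!\,4^{-N}\ge(N/11)^N.$$
Hadamard's inequality gives $(\det Z)^2\le N^N$. So at least a fraction $11^{-N}/2$ of these matrices satisfy $(\det Z)^2\ge(N/11)^N/2$.

Start from such a matrix. As in [16], repeatedly replace a column by a vector of $\mathcal H$ whenever this multiplies $|\det Z|$ by more than $N$. By Hadamard's inequality, the process stops within $r=O(N/\log N)$ steps. At the end, Cramer's rule gives $\|Z^{-1}v\|_\infty\le N$ for all $v\in\mathcal H$.

The vector $\mathbf 1$ is a sum of two members of $\mathcal H$, and each $e_i-e_j$ is a difference of two. Hence
$$e_i=\frac1N\Big(\mathbf 1+\sum_{j\ne i}(e_i-e_j)\Big)$$
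is a combination of members of $\mathcal H$ with total absolute coefficient at most $2$. So the entries of $Z^{-1}$ are at most $2N$ in absolute value.

A final matrix arises from at most $2^N2^{Nr}$ starting matrices. Since $|\mathcal H|\ge2^N/(N+1)$, the number of final matrices is at least
$$\tfrac12\,11^{-N}|\mathcal H|^N\,2^{-N(r+1)}=2^{N^2-O(N^2/\log N)}.\qquad∎$$

### C. Proof of Proposition 8

Take $\Theta=\mathcal X\times[m-1]$, $P_{(x,r)}=e_x$ and $\mathcal A=\mathcal B$. Up to an affine rescaling into $[0,1]$, let
$$l((x,r),z)=\phi_z(e_x)+\mathbf 1(|z|=r)-p_r.$$

Composing an LDP channel $Q$ with a decision rule gives an LDP channel $\tilde Q$ with outputs in $\mathcal B$. Let $\tilde p$ be the law of $|z|$ under a uniform input. Averaging the risk at $(x,r)$ over $x$ gives
$$\frac1m\sum_z\phi_z(\tilde Q_{z,*})+\tilde p_r-p_r.$$
By Lemma 7, the maximum of this expression over $r$ is non-negative. It is zero only if $\tilde p=p$ and $\tilde Q=Q^c$ for some $c\in\mathcal S$.

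For the SS mixture with weights $p$ and the identity decision rule, the expression is zero for every $r$. By symmetry, the risk does not depend on $x$. So this mixture is optimal, and the optimal minimax risk is zero.

If $Q$ is optimal, it can be post-processed to such a $Q^c$. By Proposition 1, $Q$ is then equivalent to $Q^c$ and determines $c$. It therefore determines $p$. ∎

### D. Proof of the Bound in Remark 2

Take an optimal tuple $(c_1,\dots,c_n)$. For each user $i$, draw $r$ independent sets with probabilities $(c_i)_y\bar s_y$. Let $(\hat c_i)_y$ be the empirical frequency of $y$ divided by $\bar s_y$. Then $\mathbb E\hat c_i=c_i$. So the non-negative multilinear form (2), evaluated at the $\hat c_i$, has expectation $\mathrm{PUT}$.

For a suitable $r=O(\eta^{-2}\log(m/\eta))$, Hoeffding's inequality shows that, with probability at least $1-\eta$, all entries of all the vectors $\sum_y(\hat c_i)_ys_y$ lie in $[1-\eta,1+\eta]$. For some outcome in this event, the form is at most $\mathrm{PUT}/(1-\eta)$.

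Put $\zeta=(t+1)/(t-1)$. Divide the rows $(\hat c_i)_ys_y$ by $1+\zeta\eta$, and add one row that makes the columns sum to one. The entries of this row have ratios at most $(\zeta+1)/(\zeta-1)=t$, and it is reported with probability $O(\eta)$. The resulting channels are $\epsilon$-LDP and have risk at most $\mathrm{PUT}+O(\eta)$.

Each channel is specified by $r$ subsets, so there are at most $2^{mr}$ of them. Rescaling $\eta$ by a constant completes the proof. ∎

## References

[1] S.-H. Nam, H.-Y. Park, and S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

[2] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] J. Chai and T. K. Nayak, "A criterion for privacy protection in data collection and its attainment via randomized response procedures," *Electron. J. Stat.*, vol. 12, 2018.

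[4] E. Ghazi, J. Nasser, F. Calmon, and I. Issa, "Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy," arXiv:2606.07443, 2026.

[5] N. Ravi, "Structure and complexity of optimal locally private channels for M-ary hypothesis testing," arXiv:2612.28090, 2026.

[6] Z. Zhang, "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562, 2026.

[7] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, 1988.

[9] J. Acharya, C. L. Canonne, C. Freitag, Z. Sun, and H. Tyagi, "Inference under information constraints III: Local privacy constraints," arXiv:2101.07981, 2021.

[10] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

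[11] H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Exactly optimal and communication-efficient private estimation via block designs," arXiv:2305.01261, 2023.

[12] A. Gentle, "Necessity of block designs for optimal locally private distribution estimation," arXiv:2508.05110, 2025.

[13] L. S. Shapley, "On balanced sets and cores," *Naval Res. Logist. Quart.*, vol. 14, 1967.

[14] M. V. Bludov and N. K. Zuev, "Enumerating minimal balanced collections," arXiv:2511.19323, 2025.

[15] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[17] T. Wang, J. Blocki, N. Li, and S. Jha, "Optimizing locally differentially private protocols," arXiv:1705.04421, 2017.

[18] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed. Cambridge Univ. Press, 2001.

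[19] C. W. H. Lam, L. Thiel, and S. Swiercz, "The non-existence of finite projective planes of order 10," *Canad. J. Math.*, vol. 41, 1989.
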